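# Privacy of UniTraX: A Short Proof by Counting Charges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system with per-record privacy budgets must respect every budget even though the analyst adapts and the database changes. Munz et al. established this for their system UniTraX by way of an invariant of system configurations.

This paper gives a direct proof in three short paragraphs. Once the analyst's observations are fixed, the probability of a trace is a product with one factor per answered query. We turn one such product into another by switching one record in one factor at a time, and each switch is paid for by a charge that UniTraX has already recorded. The proof works in the original model, with a deterministic analyst and queries that are ε-differentially private (ε > 0) under addition or removal of a record. It covers database updates, silent record dropping, and any set of differing records. No composition theorem is needed.

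## 1 Introduction

Differential privacy (DP) limits how much one record can change the distribution of a query's answer [1]. Systems that answer many queries enforce this limit with budgets. UniTraX, due to Munz, Eigner, Maffei, Francis, and Garg [7], keeps a public account for every *possible* record. A query is charged to all points on which it runs, whether or not they are in the database.

The main theorem of [7] compares two executions that start in the same configuration and look the same to the analyst, but whose database updates differ on a set $R$ of records. It bounds the logarithm of the ratio of their probabilities by the total initial budget of $R$. Munz et al. derive it from an invariant of configurations, and defer the argument to a technical report [8].

This paper shows that the theorem follows from a count. The two executions ask the same queries and make the same charges. Changing whether a record $r$ is in the input of one query changes that query's probability by a factor of at most $e^\varepsilon$. This $\varepsilon$ was charged to $r$, and the charges to $r$ add up to at most its budget.

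We make two contributions:

1. A self-contained proof of the theorem, under the assumptions of a deterministic analyst and ε-DP queries with ε > 0. Its only fact about DP is the definition.
2. A check of these assumptions. Two of our conventions are not spelled out in [7], and we show that the statement is false if either is simply omitted.

The theorem belongs to Munz et al., and factoring the probability of a fixed transcript is a standard technique [6, 9]. Our contribution is the short route from the one to the other.

Sect. 2 compares the available proof strategies. Sect. 3 gives the model, the theorem, and the proof. Related work follows in Sect. 4, and Sect. 5 concludes.

## 2 Proof Comparison

We adapt the patient example of [7]. Alice queries smokers with $\varepsilon=5$. Bob then counts smokers with lung cancer and non-smokers with lung cancer, with $\varepsilon=1$ each. Two executions differ in two lung-cancer patients, a smoker $r$ and a non-smoker $s$, each with budget 6. Figure 1 lists their charges.

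| Query | Charge to $r$ | Charge to $s$ |
|---|---|---|
| Alice: smokers | 5 | 0 |
| Bob: smokers with lung cancer | 1 | 0 |
| Bob: non-smokers with lung cancer | 0 | 1 |
| *Initial budget* | *6* | *6* |

**Fig. 1.** Charges to the differing records. A row bounds the privacy loss of one query, and a column is bounded by one budget.

*Configuration Invariant.* The original proof first establishes an invariant of configurations that involves the consumption history, and then deduces the theorem [7, Sect. 4.2]. We were unable to consult the full argument in [8], so our comparison with it rests on this outline.

*Composition Theorems.* One could instead reduce the theorem to adaptive composition [6, 9]. The reduction must still show that the observations determine the queries, that the inputs differ only in $R$, and that the charges respect the budgets. These checks already make up most of our proof. In addition, the reduction needs the composition theorem itself and a passage from neighboring databases to an arbitrary set $R$.

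*Counting Charges (This Paper).* We add up the entries of Fig. 1 by columns. The only relations maintained between the two executions are equalities: their public states agree, and their databases agree outside $R$. No inequality between probabilities is carried along the executions. We compare the probabilities once, as two explicit products. The intermediate products need not come from any execution, so there are no intermediate traces to construct or validate.

## 3 Formal Description and Privacy Proof

We restate the model and the privacy property of [7], which build on those of ProPer [4], and then prove the theorem.

### 3.1 Formal Model

*Database.* Let $\mathcal R$ be the set of possible records, called *points*. Each point $r$ has an initial budget $r.c_B\in\mathbb R^{\ge0}$. A database is a set $E\subseteq\mathcal R$.

*Configuration.* A configuration $\mathbb C=(P,E,H,T)$ consists of an analyst state $P$, a database $E$, a consumption history $H:\mathcal R\to\mathbb R^{\ge0}$, and a select table $T$. The table maps variables $sv$ to predicates on $\mathcal R\times\mathbb R^{\ge0}$. We call $(P,H,T)$ the *public state*.

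*Execution Semantics.* The analyst is a state machine whose transitions $P\xrightarrow{a}P'$ are labeled by interactions $a$. In each step of the system, the analyst takes one transition and the matching rule of Fig. 2 is applied. For a query with parameter $\varepsilon$ on the variable $sv$, the figure uses the sets

$$V=\{r\in\mathcal R: T(sv)(r,H(r))\},\qquad S=\{r\in V: H(r)+\varepsilon\le r.c_B\}.$$

Thus $V$ contains the selected points, and $S$ contains those among them that can afford the query. To *charge* $S$ is to add $\varepsilon$ to $H(r)$ for every $r\in S$.

| Rule | Interaction | Condition | Label | Effect | Probability |
|---|---|---|---|---|---|
| Update | update | none | $R_{in}:R_{del}$ | $E:=(E\cup R_{in})\setminus R_{del}$ | 1 |
| Select | $sv:=sspace$ | none | $\tau$ | $T(sv):=sspace$ | 1 |
| Read-History | read?$H$ | $H$ is the current history | $H$ | none | 1 |
| Reject | $Q_\varepsilon(sv)?\text{reject}$ | $S\ne V$ | reject | none | 1 |
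| Query | $Q_\varepsilon(sv)?n$ | $S=V$ | $n$ | charge $S$ | $\Pr[Q_\varepsilon(E\cap S)=n]$ |
| Query-Drop | $Q^{\mathsf{drop}}_\varepsilon(sv)?n$ | none | $n$ | charge $S$ | $\Pr[Q^{\mathsf{drop}}_\varepsilon(E\cap S)=n]$ |

**Fig. 2.** The rules of [7, Figs. 3 and 4]. The sets $R_{in},R_{del}\subseteq\mathcal R$ are arbitrary, and $n$ is an answer value, distinct from the other kinds of label.

*Trace Semantics.* A *run* is a finite sequence of steps. Its *trace* is its sequence of labels, and its probability is the product of its step probabilities. We write $\mathbb C\overset{\sigma}{\Longrightarrow}_p$ if some run from $\mathbb C$ has trace $\sigma$ and probability $p$.

*Analyst.* The analyst is deterministic. Whenever $P\xrightarrow{a}P'$ and $P\xrightarrow{b}P''$:

- **(D1)** If $a=b$, then $P'=P''$.
- **(D2)** If $a$ is a selection, then $b=a$.
- **(D3)** If $a$ is a query, with or without dropping, then $b$ is the same query, possibly with a different reply.

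The model in [7] imposes further conditions, on history reads and on progress, which we do not need.

*Queries.* Every query $Q$ with parameter $\varepsilon$ has $\varepsilon>0$ and is ε-DP. In particular, if $D'$ arises from $D\subseteq\mathcal R$ by adding or removing one record, then for every answer $n$,

$$\Pr[Q(D)=n]\le e^{\varepsilon}\Pr[Q(D')=n].\tag{DP}$$

### 3.2 Privacy Property and Its Proof

The distance $dist(\sigma_0,\sigma_1)$ is defined when the two traces have equal length and, at each position, their labels are equal or are both updates. It is the union of the sets

$$(R_{in}\,\Delta\,R'_{in})\cup(R_{del}\,\Delta\,R'_{del})$$

over all positions that carry updates $R_{in}:R_{del}$ and $R'_{in}:R'_{del}$. Here $\Delta$ denotes symmetric difference.

**Definition 1 (Privacy [7]).** *The system preserves privacy if $\mathbb C\overset{\sigma_0}{\Longrightarrow}_{p_0}$, $\mathbb C\overset{\sigma_1}{\Longrightarrow}_{p_1}$, and $dist(\sigma_0,\sigma_1)=R$ together imply*

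$$\left|\ln\frac{p_0}{p_1}\right|\le\eta,\qquad\text{where }\eta=\sum_{r\in R}r.c_B .$$

For finite $\eta$, we read this as $p_0\le e^\eta p_1$ and $p_1\le e^\eta p_0$, which also covers probability zero. For $\eta=\infty$ there is nothing to prove. The configuration $\mathbb C$ is arbitrary, and $R$ may be infinite.

**Theorem 1 (Privacy of UniTraX [7]).** *For analysts that satisfy (D1)–(D3) and queries that satisfy (DP) with $\varepsilon>0$, UniTraX preserves privacy. This includes queries with silent record dropping.*

*Proof.* Fix two runs as in Definition 1, with $\eta<\infty$.

*Both runs ask the same queries.* The runs start in the same public state. If their public states agree before a step, then they perform the same interaction in that step: the labels fix its kind and its reply, and (D2) and (D3) fix the rest. Their public states therefore agree after the step, by (D1) and because no rule uses $E$ to compute $H$ or $T$. Hence the $i$-th answered query has the same algorithm $Q_i$, parameter $\varepsilon_i$, charged set $S_i$, and answer $n_i$ in both runs. All other steps have probability 1, so

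$$p_j=\prod_i\Pr\big[Q_i(E_i^j\cap S_i)=n_i\big]\qquad(j=0,1),\tag{1}$$

where $E_i^j$ is the database of run $j$ at that query.

*Charges stay within budget.* For every point $r$,

$$\sum_{i:\,r\in S_i}\varepsilon_i\le r.c_B.\tag{2}$$

This is trivial if $r$ is never charged. Otherwise, consider $H(r)$ just after the last charge to $r$. It is at least the left side because it started nonnegative, and at most the right side by the definition of $S$.

*Charges pay for the difference.* A point outside $R$ is inserted and deleted at the same steps in both runs. So the two inputs of $Q_i$ in (1) differ only in points of $R\cap S_i$. For each such differing point $r$, call $(i,r)$ a *switch* of cost $\varepsilon_i$. By (2), the total cost of all switches is at most

$$\sum_{r\in R}\ \sum_{i:\,r\in S_i}\varepsilon_i\le\eta.\tag{3}$$

In particular there are finitely many switches, as each costs at least $\min_i\varepsilon_i>0$. Starting from the product for $p_1$, perform the switches one at a time, each adding $r$ to or removing $r$ from the input of $Q_i$. By (DP), a switch increases the product by a factor of at most $e^{\varepsilon_i}$. The final product is $p_0$, so $p_0\le e^\eta p_1$. The reverse inequality follows by symmetry. ∎

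### 3.3 Scope of the Proof

*Consumed Budgets.* The inner sum in (3) is exactly the amount by which $H(r)$ grows during the run. The proof therefore allows $\eta$ to be replaced by the budget that the points of $R$ actually consume. It also allows different initial databases, provided that their symmetric difference is added to $R$.

*Continuous Noise.* Apart from nonnegativity, (DP) is the only property of the numbers $\Pr[Q(D)=n]$ that we used. They may thus be read as densities whenever the densities satisfy (DP) pointwise, as those of the Laplace mechanism do.

*Zero Parameters.* The paper [7] does not specify whether $\varepsilon=0$ is allowed. We used positivity only to see that there are finitely many switches. The same proof therefore permits $\varepsilon=0$ if $R$ is finite or if the databases are finite.

Some such restriction is necessary. Consider a query that returns 1 with probability $2/3$ on infinite inputs and $1/3$ on finite inputs, and returns 0 otherwise. It satisfies (DP) with $\varepsilon=0$. Start with $E=\emptyset$ and $H=0$. Let one run insert infinitely many points of budget 0, and let the other insert nothing. Both then select all points, ask the query, and observe 1. This gives $p_0/p_1=2$ although $\eta=0$.

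*Determinism for Dropping Queries.* The determinism conditions in [7] are stated before dropping queries are introduced, and (D3) applies them to both kinds of query. This too is necessary. Otherwise one analyst state could offer two dropping queries that ignore their input and return 1 with probabilities $1/2$ and $1/3$. A single trace would then have two different probabilities, with $R=\emptyset$.

## 4 Related Work

The closest work is that of Munz et al. [7, 8], from which we take the system and the theorem. Their model and privacy property follow ProPer, by Ebadi, Sands, and Schneider [4]. ProPer keeps private budgets for actual records, whereas UniTraX keeps public accounts for all points.

Differential privacy and basic composition go back to Dwork et al. [1]. Changing one record at a time is the usual argument for group privacy [2]. Our switches apply that argument to pairs of a query and a record. McSherry's parallel composition for PINQ [3] already exploits the fact that a query costs nothing to records outside its input.

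Rogers, Roth, Ullman, and Vadhan [9] study composition with adaptively chosen privacy parameters. They fix the analyst's view, split its privacy loss into one term per round, and show that adding up the realized parameters is valid. Equation (1) is an instance of their decomposition.

Lécuyer et al. [6] use the same kind of accounting in Sage, where a query is charged only to the data blocks that it uses. Their block composition is the closest precedent that we know for the bound (3), and single points play the role of blocks in our proof. Smith et al. [10] similarly bound the loss of a query workload by the largest total weight of queries that overlap in one point. These results are not stated for the transition system of UniTraX, and our proof does not invoke them.

Feldman and Zrnic [5] give individual privacy filters for Rényi DP, which drop a record once its budget would be exceeded. Their guarantee concerns an average over transcripts and is proved with a supermartingale. Theorem 1 concerns each transcript separately, which is why a finite product suffices here.

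## 5 Conclusion and Future Work

For deterministic analysts and ε-DP queries with positive parameters, the privacy of UniTraX follows from three facts. Runs that look alike ask the same queries, the charges to a point fit its budget, and each charge pays for switching that point in one query.

A natural next step is to mechanize the proof. Another is to treat the per-field budgets proposed in [7], where a switch would change one field of a record.
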